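# The Exact Price of Randomization in Thompson Sampling: A Phase Transition in Regret and Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments run by a bandit algorithm yield biased sample means. The randomized multiarm bandit of Zhao, Wang and Ji counters this by occasionally overriding the algorithm with a forced pull. For randomized Thompson sampling (rTS), the known regret bound adds the cost of every forced pull to a bound for Thompson sampling. We determine the regret itself. Suppose each arm is forced with probability $c/t$, and let $d$ be the divergence of a suboptimal arm from the best arm. Randomizing that arm costs an explicit constant if $cd<1$, an explicit multiple of $\sqrt{\log T}$ if $cd=1$, and a multiple of $\log T$ if $cd>1$. Our expansions have error $o(1)$, or $O(1)$ in lattice cases. In the same three regimes, the leading term of the bias is respectively unchanged, halved and removed. These results rest on a reflection formula that holds for adaptive forcing rules as well. It also gives the exact regret constant under water-filling.

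**Keywords:** Multiarmed bandits. Forced exploration. Exact regret. Phase transition. Bias of the sample mean.

## 1 Introduction

Clinical trials and online experiments often let early outcomes guide later assignments, for example through Thompson sampling (TS, Thompson [1933]). Fewer subjects then receive an inferior treatment, but the sample means become biased (Nie et al. [2018], Shin et al. [2019]). One response is to add noise to the decision rule (Nie et al. [2018], Neel and Roth [2018]). Zhao et al. [2024] instead replace the decision by a forced pull with probability $K/t$, where $K$ is the number of arms. Their main theorem gives a logarithmic upper bound on the regret of the resulting algorithm, rTS. Their evidence for a smaller bias is numerical.

More is known about algorithms that are never overridden. TS attains the constant of Lai and Robbins [1985] for Bernoulli rewards (Kaufmann et al. [2012], Agrawal and Goyal [2013]). Limit theorems for the pull counts of Gaussian TS appear in Fan and Glynn [2022] and Han [2026]. Second-order regret terms of order $-\log\log T$ are studied by Honda and Takemura [2015] and Garivier et al. [2019]. Wang et al. [2026] find the leading bias of stable index algorithms, a class that excludes TS. Other ways of stabilizing an algorithm for inference are analyzed by Yan and Zhong [2026] and Halder et al. [2026]. To our knowledge, the literature does not identify even the leading regret constant of rTS.

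This paper determines what the randomization step costs and what it achieves. (i) For every forcing rule with a logarithmic budget, adaptive or not, we give the regret up to $O(\log\log T)$. (ii) For uniform forcing, we give it up to $o(1)$ outside lattice cases and find a phase transition. (iii) For water-filling, which couples the arms, we find the exact leading constant. (iv) For uniform forcing, we find the leading bias in each phase. Ordinary TS serves only as the baseline from which the cost is measured.

Several ingredients are borrowed. The comparison with the optimal arm in Lemma 6.1 is due to Agrawal and Goyal [2013], and the renewal view in logarithmic time appears in Fan and Glynn [2022]. Combining Wald's identity with a slowly changing term comes from nonlinear renewal theory (Lai and Siegmund [1979]). We also use the time change of Lamperti [1972], a theorem of Bertoin and Yor [2002], and the cyclic argument of Chaumont et al. [2001]. As in Wang et al. [2026], the bias is reduced to a covariance.

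Section 2 sets out the model and the existing bound. Section 3 states the results, and Section 4 evaluates them on examples. Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Challenges in the Regret Analysis of Randomized Bandits

There are $K\ge2$ independent arms. Arm $k$ has i.i.d. rewards with density $e^{\theta_kx-\psi(\theta_k)}$ with respect to a fixed nondegenerate measure. Here $\theta_k\in\Theta=(-\infty,\bar\theta)$, where $\bar\theta\le\infty$ and $\psi$ is finite on $\Theta$. The mean is $\mu_k=\psi'(\theta_k)$ and the variance is $\sigma_k^2=\psi''(\theta_k)$. TS uses independent priors with a continuous positive probability density $f$ on $\Theta$. This covers Bernoulli rewards with beta priors, unit-variance Gaussian rewards with normal priors, and Poisson or exponential rewards with gamma priors.

We assume that arm 1 is the unique optimal arm. Write $\mathrm{KL}$ for the Kullback–Leibler divergence, and for $k\ge2$ put
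$$\Delta_k=\mu_1-\mu_k,\qquad \beta_k=\theta_1-\theta_k,\qquad d_k=\mathrm{KL}(\theta_k,\theta_1).$$
If $N_k(T)$ counts the pulls of arm $k$ in $T$ rounds, the expected regret is
$$\mathbb E[R(T)]=\sum_{k=2}^K\Delta_k\,\mathbb E[N_k(T)].$$

Theorem 3.1 of Zhao et al. [2024] bounds the coefficient of $\log T$ in this regret by
$$\sum_{k\ge2}\Delta_k\Big(\frac{(1+\epsilon)^2}{d_k}+1\Big)\quad\text{(Bernoulli)},\qquad \sum_{k\ge2}\Big(\frac{18}{\Delta_k}+\Delta_k\Big)\quad\text{(Gaussian)}.\tag{1}$$
Both expressions always exceed the Lai–Robbins constant $\sum_k\Delta_k/d_k$. They charge each forced pull in full, although TS learns from that pull and explores less afterwards.

To measure this effect, define the *evidence* of a reward $X$ from arm $k$ as its log-likelihood ratio of $\theta_k$ against $\theta_1$:
$$\xi_k=d_k-\beta_k(X-\mu_k).$$
TS keeps the total evidence of arm $k$ roughly at or above $\log t$. The difficulty is to find how much of the forced evidence, which arrives at random times and in random amounts, replaces evidence that TS would have collected anyway.

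## 3 Exact Regret of Randomized Thompson Sampling

A *forcing rule* uses the past and external randomness to decide whether a round is forced and, if so, which arm is pulled.

> **Input:** the prior $f$ and a forcing rule.
> **for** $t=1,2,\dots$ **do**
> - If $t\le K$, force arm $t$.
> - Otherwise, if the rule forces round $t$, pull the arm that it names.
> - Otherwise (a *TS round*), draw $\vartheta_j(t)$ independently from the posterior of each arm $j$, and pull the arm with the largest draw.
> - Update the posterior of the pulled arm.
>
> **Algorithm 1:** rTS.

The two rules of main interest force each round $t>K$ independently with probability $\min(1,cK/t)$. Uniform sampling, rTS(US), chooses among all $K$ arms with equal probability. Water-filling, rTS(WF), chooses an arm with the fewest pulls. Zhao et al. [2024] take $c=1$, and $c=0$ is ordinary TS.

Let $\Phi_t$ be the number of forced rounds up to $t$. Let $F_k(t)$ be the total evidence from the forced pulls of arm $k$ up to $t$.

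**Theorem 3.1** *Suppose the forcing rule satisfies $\mathbb E\Phi_T\le C_0\log T$ for all $T\ge2$. Then, for each $k\ge2$,*
$$d_k\,\mathbb E[N_k(T)]=\mathbb E\max_{1\le t\le T}\{\log t+F_k(T)-F_k(t)\}+O(\log\log T).$$
*The implied constant depends on the rule only through $C_0$.*

The maximum is Skorokhod's reflection formula: up to the stated error, TS supplies the least additional evidence that keeps the total above $\log t$.

For example, suppose arm $k$ is forced independently across rounds, on any schedule within this budget, and let $m(t)$ be its expected number of forced pulls. Doob's inequality gives $\mathbb E\max_{t\le T}|F_k(t)-d_km(t)|=O(\sqrt{\log T})$. Hence
$$\mathbb E[N_k(T)]=\max_{t\le T}\Big\{\frac{\log t}{d_k}+m(T)-m(t)\Big\}+O(\sqrt{\log T}).$$

Our main theorem makes the error vanish for rTS(US). Let $g(x)=x/(e^x-1)$ with $g(0)=1$, and let $\gamma$ be Euler's constant. Let $S_{k,n}$ be a sum of $n$ independent copies of $\xi_k$. Let $\Xi_k$ be the compound Poisson process of rate one with jumps distributed as $\xi_k$. Define
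$$\Psi_k(c,L)=\int_0^L\frac{\mathbb E\,g(u-\Xi_k(cu))-g(u)}{u}\,du,\qquad b_k=\frac{f(\theta_1)\,\sigma_k}{f(\theta_k)\,\Delta_k\sqrt{2\pi}},$$
$$\kappa_k=\log(b_k\sqrt{d_k})-\frac12+\frac{\mathbb E\xi_k^2}{2d_k}+\gamma-\sum_{n\ge1}\frac{\mathbb E\,g(S_{k,n})}{n}.$$
Call $\xi_k$ *nonarithmetic* if it is not supported on $r\mathbb Z$ for any $r>0$. This holds for every Gaussian instance and for almost every Bernoulli instance.

**Theorem 3.2** *Consider rTS(US) with $c\ge0$, and an arm $k\ge2$ for which $\xi_k$ is nonarithmetic.*

*(a) If $cd_k<1$, then $-\log(1-cd_k)\le\Psi_k(c,\infty)<\infty$ and*
$$d_k\,\mathbb E[N_k(T)]=\log T-\tfrac12\log\log T+\kappa_k+\Psi_k(c,\infty)+o(1).$$

*(b) If $cd_k=1$, put $s_k=\sqrt{2\,\mathbb E\xi_k^2/(\pi d_k)}$. Then $\omega_k=\lim_{L\to\infty}\{\Psi_k(c,L)-s_k\sqrt L\}$ exists and is finite, and*
$$d_k\,\mathbb E[N_k(T)]=\log T+s_k\sqrt{\log T}-\tfrac12\log\log T+\kappa_k+\omega_k+\log2-\frac{\operatorname{Var}\xi_k}{2\,\mathbb E\xi_k^2}+o(1).$$

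*(c) If $cd_k>1$, then $\mathbb E[N_k(T)]-c\log T$ converges to a finite limit.*

*If $\xi_k$ is arithmetic, (c) is unchanged, and (a) and (b) hold with $O(1)$ in place of $o(1)$.*

The true coefficient of $\log T$ in the regret is therefore $\sum_k\Delta_k\max(c,1/d_k)$. In particular, rTS(US) attains the Lai–Robbins constant exactly when $c\max_kd_k\le1$. If the inequality is strict and the evidence variables are nonarithmetic, then
$$\lim_{T\to\infty}\big(\mathbb E[R_{\rm rTS}(T)]-\mathbb E[R_{\rm TS}(T)]\big)=\sum_{k\ge2}\frac{\Delta_k}{d_k}\Psi_k(c,\infty).$$
An unbounded number of forced pulls then has a finite total price.

Under water-filling, the arms compete for the forced pulls. Order the divergences as $d_{(1)}\ge\dots\ge d_{(K-1)}$.

**Theorem 3.3** *For rTS(WF), let $w=\min_{1\le j<K}\max\{1/d_{(j)},\,cK/j\}$. Then, for each $k\ge2$,*
$$\mathbb E\big|N_k(T)-\max(w,1/d_k)\log T\big|=O(\sqrt{\log T}).$$

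The last theorem concerns the purpose of randomization. Let $\hat\mu_k$ be the sample mean of arm $k$ after $T$ rounds.

**Theorem 3.4** *For rTS(US) and each $k\ge2$,*
$$\lim_{T\to\infty}(\mathbb E\hat\mu_k-\mu_k)\log T=\begin{cases}-\beta_k\sigma_k^2,&cd_k<1,\\-\beta_k\sigma_k^2/2,&cd_k=1,\\0,&cd_k>1.\end{cases}$$

Thus forcing below the threshold leaves the leading bias intact. At the threshold it halves that bias without changing the arm's leading regret.

## 4 Numerical results

Table 1 evaluates the leading constants at $c=1$. The first four designs are those of Zhao et al. [2024]. The entries come from the formulas, not from simulation.

| Design | Lai–Robbins | rTS(US) | rTS(WF) | Bound (1), $\epsilon\downarrow0$ |
|---|---|---|---|---|
| Gaussian (1, 0.5) | 4.00 | 4.00 | 4.00 | 36.50 |
| Gaussian (1, 0.75, 0.5, 0.375, 0.25) | 17.87 | 17.87 | 18.95 | 162.93 |
| Bernoulli (0.8, 0.2) | 0.72 | 0.72 | 1.20 | 1.32 |
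| Bernoulli (0.9, 0.7, 0.5, 0.3, 0.1) | 3.12 | 3.48 | 4.83 | 5.12 |
| Bernoulli (0.9, 0.1) | 0.46 | 0.80 | 1.60 | 1.26 |

Table 1: Coefficient of $\log T$ in the expected regret.

In the first three designs, uniform forcing has a bounded total cost. The last row shows that (1) does not extend to water-filling, which can give a single arm more than $\log T$ forced pulls.

## 5 Discussion

Under uniform forcing, the product $cd_k$ decides both the cost and the benefit of randomizing arm $k$. Below one, forced pulls mostly replace exploration that TS would have done. Above one, they supply all but finitely many of the arm's observations, and the leading bias disappears.

These are asymptotic statements for a fixed instance with a unique optimal arm. They do not conflict with the bias reductions that Zhao et al. [2024] observe at short horizons. We have not identified the bounded term in the arithmetic case or a closed form for the limit in Theorem 3.2(c). Randomized UCB is not treated here.

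## References

S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. In *AISTATS*, 2013.

J. Bertoin and M. Yor. The entrance laws of self-similar Markov processes and exponential functionals of Lévy processes. *Potential Analysis*, 17:389–400, 2002.

L. Chaumont, D. G. Hobson, and M. Yor. Some consequences of the cyclic exchangeability property for exponential functionals of Lévy processes. *Séminaire de Probabilités*, 35:334–347, 2001.

L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44, 2019.

B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj, and K. Khamaru. Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem. arXiv:2603.10184, 2026.

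Q. Han. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131, 2026.

J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *Journal of Machine Learning Research*, 16, 2015.

E. Kaufmann, N. Korda, and R. Munos. Thompson sampling: An asymptotically optimal finite-time analysis. In *ALT*, 2012.

J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete*, 34:33–58, 1976.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

T. L. Lai and D. Siegmund. A nonlinear renewal theory with applications to sequential analysis II. *Annals of Statistics*, 7:60–76, 1979.

J. Lamperti. Semi-stable Markov processes. I. *Z. Wahrsch. Verw. Gebiete*, 22:205–225, 1972.

S. Neel and A. Roth. Mitigating bias in adaptive data gathering via differential privacy. In *ICML*, 2018.

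X. Nie, X. Tian, J. Taylor, and J. Zou. Why adaptively collected data have negative bias and how to correct for it. In *AISTATS*, 2018.

J. Shin, A. Ramdas, and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? In *NeurIPS*, 2019.

W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25:285–294, 1933.

L. Wang, Y. Chen, and J. Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.

S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014, 2026.

Z. Zhao, T. Wang, and B. Ji. Randomized multiarm bandits: An improved adaptive data collection method. *Statistical Analysis and Data Mining*, 2024.

## 6 Appendix

### 6.1 Technical Proofs

#### 6.1.1 Notations

Fix $k\ge2$ and drop the subscript from $d_k,\beta_k,\sigma_k,b_k,\xi_k,\Xi_k,\Psi_k$. The positive constants $C$ and $a$ may change from line to line and never depend on $t,T,n$ or $x$. We take $T$ large and put $L=\log T$.

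- $\mathcal F_{t-1}$: the history before round $t$, together with the forcing decision for round $t$.
- A *TS pull* is a pull of arm $k$ in a TS round. Its probability given $\mathcal F_{t-1}$ is $p_t$, and $N'_t$ counts the TS pulls up to $t$.
- $X_{j,1},X_{j,2},\dots$: the successive rewards of arm $j$. The first $n$ have mean $\bar X_{j,n}$ and give the posterior $\Pi_{j,n}$.
- $M_n=\sum_{i\le n}(X_{k,i}-\mu_k)$, and $S_n=nd-\beta M_n$ is the evidence in the first $n$ rewards.
- $F_t$ and $Y_t$: the evidence from forced pulls and from TS pulls, so that $S_{N_k(t)}=F_t+Y_t$. Successive TS pulls contribute i.i.d. copies of $\xi$.
- $M^f_t$: the part of $M_{N_k(t)}$ that comes from forced pulls.
- $G_t=\log t-F_t$ and $\Gamma_t=\max_{1\le s\le t}G_s$. Note that $\Gamma_t\ge G_1=0$.
- $D$: the largest decrease of $F$ or of $Y$ between two times in $[0,T]$.
- $Z_n=n\sup_{\theta\in\Theta}\{(\theta-\theta_k)\bar X_{k,n}-\psi(\theta)+\psi(\theta_k)\}\ge0$.

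We have $\mathbb Ee^{\xi}<\infty$ because $2\theta_k-\theta_1\in\Theta$. Also $\mathbb Ee^{-\xi}=1$, so $e^{-F_t}$ and $e^{-Y_t}$ are martingales. Ville's inequality, applied at time 0 and after each pull, gives
$$\mathbb P(D>x)\le(2+\mathbb EN_k(T))e^{-x}.\tag{2}$$
The maximal Chernoff inequality, $\mathbb P(Z_n>nr\text{ for some }n\ge m)\le2e^{-mr}$, gives
$$\mathbb P\Big(\max_{m\le n\le2m}Z_n>x\Big)\le2e^{-x/2}.\tag{3}$$
By Taylor's formula and the law of the iterated logarithm,
$$Z_n=M_n^2/(2n\sigma^2)+o(1)\quad\text{almost surely}.\tag{4}$$

#### 6.1.2 Proof for Theorem 3.1

We use two lemmas, both under the hypothesis of Theorem 3.1. All lemmas are proved in Section 6.1.6.

**Lemma 6.1** *For each $\epsilon>0$, the total number of TS pulls in rounds $t$ with $N_k(t-1)>(1/d+\epsilon)\log t$ has mean at most a constant $C_\epsilon$.*

Consequently $N'_t\le(1/d+1)\log t+B_0$ for all $t$, where $\mathbb EB_0\le C$. In particular, $\mathbb EN_k(T)=O(L)$.

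**Lemma 6.2** *There is a random time $\tau\ge2$ with $\mathbb P(\tau>t)\le Ct^{-a}$ such that the following hold for all $t>\tau$. At most $t^{1/8}$ rounds up to $t$ are forced or pull a suboptimal arm, and $n=N_k(t-1)\ge a\log t$. If $t$ is a TS round, then $p_t\le1/2$ and*
$$p_t=r_t\,b\,n^{-1/2}e^{-S_n-Z_n},\qquad \tfrac12\le r_t\le2.\tag{5}$$
*Moreover, $r_t\to1$ almost surely along the TS rounds.*

**Step 1: upper bound.** Let $B$ be the sum of the absolute evidence values of the TS pulls up to $\tau$. Since $\mathbb E\log\tau\le C$, we have $\mathbb EN'_\tau\le C$. The difference $B-(\mathbb E|\xi|+1)N'_\tau$ is at most the supremum of a random walk with drift $-1$ and exponential moments. Hence $\mathbb EB\le C$.

Let
$$U=\sum_{t\le T}\frac{e^{S_{N_k(t)}}}{t}\,\mathbf 1\big(t\text{ is a TS pull},\ p_t\le2b\,e^{-S_{N_k(t-1)}}\big).$$
The $t$-th term has mean at most $2b\,\mathbb Ee^\xi/t$, so $\mathbb EU=O(L)$. By (5),
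$$S_{N_k(t)}\le\log t+\log U\quad\text{at every TS pull }t\in(\tau,T].\tag{6}$$
Considering the last TS pull up to $t$, we obtain $Y_t\le\max\{B,\Gamma_t+\log U\}$ for all $t\le T$.

**Step 2: lower bound.** Let $P=\sum_{t\le T}p_t$, so that $\mathbb EP=\mathbb EN'_T=O(L)$. Fix $r\le t\le T$. If $r\le4\tau$, then $Y_t\ge-D\ge G_r-\log(4\tau)-2D$.

If $r>4\tau$, at least $r/4$ rounds in $(r/2,r]$ are TS rounds. One of them, say $s$, has $p_s\le4P/r$. With $n=N_k(s-1)$, equation (5) gives
$$Y_t+F_r+2D\ge S_n\ge\log r-\log P-Z_n-\tfrac12\log n-C.$$

**Step 3.** The two steps together give
$$\max_{t\le T}|Y_t-\Gamma_t|\le B+\mathcal E_T,\tag{7}$$
where
$$\mathcal E_T=C+\log\tau+2D+\log^+U+\log^+P+\log N_k(T)+\max_{n\le N_k(T)}Z_n.$$
By Markov's inequality and (3), the last term exceeds $x$ with probability at most
$$\mathbb P(N_k(T)>Le^x)+C(x+\log L)e^{-x/2}\le C(x+\log L)e^{-x/2}.$$
The other terms are controlled by Lemma 6.2, (2) and Markov's inequality. Thus $\|\mathcal E_T\|_2=O(\log L)$. Wald's identity gives $d\,\mathbb EN_k(T)=\mathbb E[F_T+Y_T]$, and $F_T+\Gamma_T$ is the maximum in the theorem. ∎

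#### 6.1.3 Proof for Theorem 3.2

**Step 1: part (c).** Choose $c'\in(1/d,c)$. By Lemma 6.1, the number of TS pulls with $N_k(t-1)>c'\log t$ has finite mean. Any other TS pull, made at count $n$, requires that arm $k$ was forced at most $n$ times before round $e^{n/c'}$. That number of forced pulls is a sum of independent indicators with mean $cn/c'+O(1)$. The probability is therefore at most $Ce^{-an}$.

Hence $\mathbb EN'_T$ increases to a finite limit. The expected number of forced pulls of arm $k$, minus $c\log T$, also converges. This proves (c).

From now on $cd\le1$. Put $v=c\,\mathbb E\xi^2$.

**Step 2: approximating the forced evidence.** Take a Poisson process of rate $c$ whose points carry independent rewards of arm $k$. Couple its marked points in $(\log(t-1),\log t]$ with the forced observation of arm $k$ in round $t$, if there is one. The two can be made to differ with probability $O(t^{-2})$.

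Put $\tilde F_t=\Xi(c\log t)$. By Borel–Cantelli, $F_t-\tilde F_t$ is eventually constant along the integers. By Hölder's inequality, the discrepancy in round $t$ has mean $O(t^{-3/2})$. Thus $B_1=\sup_{t\in\mathbb N}|F_t-\tilde F_t|$ is integrable.

Komlós et al. [1976] couple a centered random walk whose steps have exponential moments with a Brownian motion of the same variance. The largest error in $m$ steps exceeds $C\log m+x$ with probability at most $Ce^{-ax}$. Apply this to the unit increments of $\Xi(cu)$. Since oscillations within unit intervals also have exponential tails, there is a standard Brownian motion $\mathsf B$ with
$$\mathbb E\max_{t\le T}\big|G_t-(1-cd)\log t-\sqrt v\,\mathsf B(\log t)\big|=O(\log L).\tag{8}$$

We also have the identity
$$dN_k(t)=\log t+(\Gamma_t-G_t)+(Y_t-\Gamma_t)+\beta M_{N_k(t)}.\tag{9}$$
With (7), (8) and Doob's inequality, it yields
$$\max_{t\le T}|N_k(t)-d^{-1}\log t|=O_P(\sqrt L).\tag{10}$$

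When $cd=1$, the Poisson coupling and Donsker's theorem give
$$\Big(\frac{G_{\lfloor T^u\rfloor}}{\sqrt{vL}},\ \frac{M^f_{\lfloor T^u\rfloor}}{\sqrt{c\sigma^2L}}\Big)_{0\le u\le1}\Rightarrow(\mathsf B_1,\mathsf B_2).\tag{11}$$
Here $\mathsf B_1,\mathsf B_2$ are standard Brownian motions with correlation $\varrho=\beta\sigma/\sqrt{\mathbb E\xi^2}$. In this case $\mathbb EN'_T=\mathbb EY_T/d=O(\sqrt L)$, so Doob's inequality gives
$$\max_{t\le T}|M_{N_k(t)}-M^f_t|=O_P(L^{1/4}).\tag{12}$$

**Step 3: uniform integrability.** Call $e^{-F_t}=e^{G_t}/t$ the *weight* of round $t$, and set
$$H=L^{-1/2}\sum_{t\le T}e^{-F_t},\qquad W=Y_T-\log H.$$
Since $F_s\le F_t+D$ for $s\le t$,
$$e^{\Gamma_T-D}\le\sqrt L\,H\le(1+L)e^{\Gamma_T}.\tag{13}$$
By (7), $|W|$ is therefore at most $B$ plus a variable of $L^2$ norm $O(\log L)$.

Under uniform sampling, the forcing decisions and the forced rewards of arm $k$ can be generated in advance. For Steps 3 and 4 we include them in $\mathcal F_0$. Then $H$ is $\mathcal F_0$-measurable, while $p_t$ and the conditional law of the TS rewards are unchanged.

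Let $1\le x\le\frac12\log L$ and $\epsilon=e^{-x}$. Let $\mathcal A_x$ be the event on which
$$\Gamma_{T^\epsilon}\le\Gamma_T-L^{1/4},\qquad D\le\tfrac12L^{1/4},\qquad\tau\le T^\epsilon,$$
$$N'_T+\Phi_T\le L/\epsilon,\qquad\max_{a\epsilon L\le n\le L/\epsilon}Z_n\le x,$$
with $a$ as in Lemma 6.2. We claim that $\mathbb P(\mathcal A_x^c)\le Ce^{-x/4}$. The last four conditions are handled by (2), Lemma 6.2, Markov's inequality and (3), respectively.

For the first condition, the error in (8) exceeds $L^{1/4}$ with probability $O(L^{-1/8})=O(\epsilon^{1/4})$. If $cd<1$, the positive drift and Doob's inequality finish the argument. If $cd=1$, the reflection principle shows that each of the events
$$\max_{[0,\epsilon L]}\mathsf B>\epsilon^{1/4}\sqrt L,\qquad\max_{[0,L]}\mathsf B\le\epsilon^{1/4}\sqrt L+CL^{1/4}$$
has probability $O(\epsilon^{1/4})$. This proves the claim.

On $\mathcal A_x$, the rounds up to $T^\epsilon$, the forced rounds and the TS pulls have total weight at most
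$$\big\{(1+L)e^{-L^{1/4}}+L^{3/2}e^{-\sqrt L}\big\}e^{\Gamma_T}=o(H),\tag{14}$$
by (13). In each TS round in $(T^\epsilon,T]$, equation (5) gives
$$ae^{-3x/2}\le\frac{p_te^{Y_{t-1}}}{L^{-1/2}e^{-F_t}}\le Ce^{x/2}.\tag{15}$$

For the lower tail of $W$, let $y=\log H-2x$, and let $\nu$ be the first $t\ge0$ with $Y_t\ge y$. A random walk with positive drift makes a uniformly bounded expected number of visits to any unit interval. Therefore
$$\mathbb E\Big[\sum_{t\le\nu}p_te^{Y_{t-1}}\Bigm|\mathcal F_0\Big]=\mathbb E\Big[\sum_{\text{TS pulls }t\le\nu}e^{Y_{t-1}}\Bigm|\mathcal F_0\Big]\le Ce^y.$$
On $\mathcal A_x\cap\{\nu>T\}$, the first sum is at least $ae^{-3x/2}H$ by (14) and (15). That event thus has probability at most $Ce^{-x/2}$. After $\nu$, the process $Y$ falls by more than $x$ with probability at most $e^{-x}$. Hence $\mathbb P(W<-3x)\le Ce^{-x/4}$.

For the upper tail, let $U'$ be the sum of $e^{Y_t}$ over the TS pulls $t\le T$ that satisfy the upper inequality in (15). Then $\mathbb E[U'\mid\mathcal F_0]\le Ce^{x/2}H$, so $\mathbb P(U'>e^xH)\le Ce^{-x/2}$. On $\mathcal A_x$ there are two cases.

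- If a TS pull occurs in $(T^\epsilon,T]$, then $e^{Y_T}\le U'$.
- If none occurs, (7) and (13) give $W\le B+\mathcal E_T-L^{1/4}/4$. The right side is positive with probability $O(L^{-1/8})$.

We have shown that $\mathbb P(|W|>3x)\le Ce^{-x/4}$ for $1\le x\le\frac12\log L$. The event $|W|>\frac32\log L$ has probability $O(L^{-1/8})$. It contributes $o(1)$ to $\mathbb E|W|$, by the integrability of $B$ and Cauchy–Schwarz. Hence $W$ is uniformly integrable as $T\to\infty$.

**Step 4: the limit law.** In Steps 4 and 5 we assume that $\xi$ is nonarithmetic. Let $\mathcal L$ be the Markov process that waits at $y>0$ for an exponential time of mean $y$ and then jumps to $ye^\xi$. It is the Lamperti transform of $\Xi$ with index one. For each $h>0$, the process $\mathcal L(h\,\cdot)/h$ has the same transition law.

We use Theorem 1 of Bertoin and Yor [2002], which applies to nonarithmetic Lévy processes with finite positive mean. It states that, as $\mathcal L(0)\to0$, the variable $\mathcal L(1)$ converges in law to a variable $\zeta>0$ with
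$$\mathbb E\,\phi(\zeta)=d^{-1}\,\mathbb E[I^{-1}\phi(1/I)],\qquad I=\int_0^\infty e^{-\Xi(u)}du,\tag{16}$$
for every measurable $\phi\ge0$.

Set $T_0=\lfloor Te^{-L^{3/4}}\rfloor$ if $cd<1$, and $T_0=0$ if $cd=1$. By (7), (8) and (13), both $e^{Y_{T_0}}$ and the weight of the rounds up to $T_0$ are $o_P(H)$.

Put $h_t=-\log(1-p_t)$. Enlarge the space by standard exponential variables $e_t$, each independent of $\mathcal F_{t-1}$, so that round $t$ is a TS pull exactly when $e_t\le h_t$. Let round $t>T_0$ last $e^{Y_{t-1}}\min(e_t,h_t)$ units of a new clock, with any jump of $Y$ placed at its end. By lack of memory, given $\mathcal F_{T_0}$, the process $e^Y$ read on this clock is $\mathcal L$ started at $e^{Y_{T_0}}$. Continue it independently after round $T$. If $A$ is the total duration of the rounds in $(T_0,T]$, then
$$e^{Y_T}=\mathcal L(A).$$

To evaluate $A$, let $t^*$ be the first maximizer of $G_t$ over $t\le T$. Put $\alpha_T=(\log t^*)/L$ and $Z^*=Z_{N_k(t^*)}$. By (8), $\alpha_T\to1$ in probability if $cd<1$. If $cd=1$, then $\alpha_T$ converges in law to the almost surely unique maximizer $\alpha$ of $\mathsf B_1$ on $[0,1]$.

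Fix $\eta>0$. In both cases, with probability tending to one, $G_t\le\Gamma_T-L^{1/4}$ outside the window $|\log t-\log t^*|\le\eta L$. The rounds outside the window therefore have weight $o_P(H)$. By (14), so do the forced rounds and the TS pulls. Each round after $\tau$ lasts at most $C$ times its weight, by (5). The rounds up to $\tau$ have a finite total duration, while $H\to\infty$ in probability. All these rounds thus contribute $o_P(H)$ to $A$.

Each remaining round lasts $(1+o_P(1))\,b\,n^{-1/2}e^{-Z_n}e^{-F_t}$, uniformly, where $n=N_k(t-1)$. By (4) and Donsker's theorem, $u\mapsto Z_{\lfloor uL\rfloor}$ is asymptotically equicontinuous on compact subsets of $(0,\infty)$. Using (10) and letting $\eta\downarrow0$, we obtain
$$A=(1+o_P(1))\,b\sqrt{d/\alpha_T}\;e^{-Z^*}H.\tag{17}$$

The variable $Z^*$ behaves differently in the two regimes.

- If $cd<1$, then $Z^*=Z_{N_k(T_0)}+o_P(1)$, and $Z^*\Rightarrow\chi_1^2/2$.
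- If $cd=1$, then (4), (10) and (12) give $Z^*=(M^f_{t^*})^2/(2c\sigma^2\log t^*)+o_P(1)$. By (11), $Z^*\Rightarrow\mathsf B_2(\alpha)^2/(2\alpha)$.

In either case $A=(1+o_P(1))\tilde A$, where $\tilde A$ is $\mathcal F_{T_0}$-measurable and $e^{Y_{T_0}}/\tilde A\to0$ in probability. Conditioning on $\mathcal F_{T_0}$, scaling and applying (16) give $\mathcal L(u\tilde A)/\tilde A\Rightarrow u\zeta$ for each $u>0$.

The probability that $\mathcal L$ has no jump in $[(1-\eta)\tilde A,(1+\eta)\tilde A]$ tends to $\mathbb E\exp\{-2\eta/((1-\eta)\zeta)\}$. This tends to one as $\eta\downarrow0$. Hence $e^{Y_T}/A\Rightarrow\zeta$.

**Step 5: the limit of $\mathbb EW$.** By (17),
$$W=\log(e^{Y_T}/A)+\log(b\sqrt d)-\tfrac12\log\alpha_T-Z^*+o_P(1).$$
Along subsequences the three random terms converge jointly. Their limits are integrable, as the computations below show. By Step 3, $\mathbb EW$ converges to the sum of the limiting means.

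If $cd<1$, the terms $-\frac12\log\alpha_T$ and $-Z^*$ together contribute $-1/2$.

If $cd=1$, then $\alpha$ has the arcsine law and $\mathsf B_1(\alpha)/\sqrt\alpha$ has the Rayleigh law. Thus $\mathbb E\log\alpha=-2\log2$ and $\mathbb E[\mathsf B_1(\alpha)^2/\alpha]=2$. Since $\mathsf B_2-\varrho\mathsf B_1$ is independent of $\mathsf B_1$, we get $\mathbb E[\mathsf B_2(\alpha)^2/\alpha]=1+\varrho^2$. The two terms then contribute $\log2-(1+\varrho^2)/2$.

It remains to compute $\mathbb E\log\zeta$.

**Lemma 6.3** *Let $\Lambda_u=\Xi(u)$ or $\Lambda_u=u-\Xi(cu)$, and put $I_t=\int_0^te^{-\Lambda_u}du$. For $0<s<t$,*
$$\mathbb E\log I_t-\mathbb E\log I_s=\int_s^t\mathbb E\,g(\Lambda_u)\,\frac{du}u .$$
*Also $\mathbb E\log I_s=\log s+o(1)$ as $s\downarrow0$.*

Take $\Lambda=\Xi$ and expand $\mathbb Eg(\Xi(u))=e^{-u}\sum_{n\ge0}u^n\mathbb Eg(S_n)/n!$. Integrating gives
$$\mathbb E\log I=-\gamma+\sum_{n\ge1}\mathbb Eg(S_n)/n.$$

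We have $\mathbb E\log^2I<\infty$. Indeed, $I$ exceeds the first holding time of $\Xi$, and $\mathbb E\sqrt I\le\sum_{n\ge0}(\mathbb Ee^{-\xi/2})^n<\infty$.

Splitting at the first jump gives $I=e_0+e^{-\xi}I'$. Here $e_0$ is standard exponential, $I'$ is a copy of $I$, and $e_0,\xi,I'$ are independent. Integration by parts in $e_0$ gives
$$\mathbb E\phi'(I)=\mathbb E\phi(I)-\mathbb E\phi(e^{-\xi}I').$$
The increasing function $\phi(y)=\frac12\log y\,|\log y|$ shows that $\mathbb E[|\log I|/I]<\infty$. The function $\phi(y)=\frac12\log^2y$ then gives $\mathbb E[(\log I)/I]=d\,\mathbb E\log I-\frac12\mathbb E\xi^2$. By (16), $\mathbb E\log\zeta=\mathbb E\xi^2/(2d)-\mathbb E\log I$. Altogether,
$$\mathbb EW\to\kappa_k+(\log2-\varrho^2/2)\,\mathbf 1(cd=1).\tag{18}$$

**Step 6: the forced part.** Wald's identity gives
$$d\,\mathbb EN_k(T)=\mathbb E\log\sum_{t\le T}e^{F_T-F_t}-\tfrac12\log L+\mathbb EW.$$
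Replacing $F$ by $\tilde F$ changes the logarithm by at most $2B_1$. The change tends to zero in probability, because $F-\tilde F$ is eventually constant and the total weight diverges. Its mean is therefore $o(1)$.

Next replace $\sum_{t\le T}e^{-\tilde F_t}$ by $\int_1^Te^{-\tilde F_t}dt$. They differ only through the first term and the unit intervals that contain a jump. Outside an event of probability $O(L^{-1/8})$, there are at most $L^2$ such intervals, $e^{-\tilde F}\le L$ throughout, and the sum exceeds $e^{L^{1/4}/4}$. The last bound follows from (13) on $\mathcal A_x$ with $x=\frac12\log L$. Outside the exceptional event, the logarithm thus changes by $o(1)$.

In every case it changes by at most $\log2+J$, where $J$ is the largest total of absolute jumps in one unit interval. Since $\|J\|_2=O(\log L)$, the mean change is $o(1)$.

Substitute $t=Te^{-u}$ and reverse time. Lemma 6.3, applied with $c$ and with $0$, gives
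$$\mathbb E\log\int_1^Te^{\tilde F_T-\tilde F_t}dt=L+\mathbb E\log\int_0^Le^{\Xi(cu)-u}du=L+\Psi(c,L)+\log(1-e^{-L}).\tag{19}$$
Therefore
$$d\,\mathbb EN_k(T)=L-\tfrac12\log L+\Psi(c,L)+\mathbb EW+o(1).\tag{20}$$
The limit of $\mathbb EW$ is given by (18). In the arithmetic case, Step 3 still gives $\mathbb EW=O(1)$.

**Step 7: the behavior of $\Psi$.** Let $\Lambda_u=u-\Xi(cu)$. Since $g$ is 1-Lipschitz, the integrand defining $\Psi$ is bounded.

Suppose $cd<1$. For small $s>0$, we have $g(x)\le Ce^{-sx}$, and $\mathbb Ee^{-s\Lambda_u}$ decays exponentially in $u$. Hence $\Psi(c,\infty)$ is finite. The functional $z\mapsto\log\int e^{z(u)}du$ is convex, so Jensen's inequality in (19) gives $\Psi(c,\infty)\ge-\log(1-cd)$.

Suppose $cd=1$. Then $\Lambda_u$ is centered with variance $vu$. Since $g(-x)=x+g(x)$,
$$\mathbb Eg(\Lambda_u)=\tfrac12\mathbb E|\Lambda_u|+\mathbb Eg(|\Lambda_u|).$$
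By the Berry–Esseen theorem, each unit interval has probability $O(u^{-1/2})$ under the law of $\Lambda_u$. The last term is therefore $O(u^{-1/2})$.

For the first term, let $\phi_u$ be the characteristic function of $\Lambda_u$ and use
$$\mathbb E|\Lambda_u|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\phi_u(s)}{s^2}\,ds.$$
For $s$ below a small constant $s_0$, Taylor expansion of the characteristic exponent gives
$$|\operatorname{Re}\phi_u(s)-e^{-uvs^2/2}|\le C(us^4+u^2s^6)e^{-uvs^2/4}.$$
For $s>s_0$, note that $|\phi_u|$ is the characteristic function of the difference $V$ of two independent copies of $\Lambda_{u/2}$. Integration against a translate of the Fejér kernel bounds its integral over any unit interval by $C\,\mathbb P(|V|\le1)=O(u^{-1/2})$.

Replacing $\phi_u$ by the Gaussian characteristic function thus changes the integral by $O(u^{-1/2})$. Hence $\mathbb Eg(\Lambda_u)=\sqrt{vu/(2\pi)}+O(u^{-1/2})$, and $\Psi(c,L)-\sqrt{2vL/\pi}$ converges. Since $v=\mathbb E\xi^2/d$ and $\varrho^2=\operatorname{Var}\xi/\mathbb E\xi^2$, parts (a) and (b) follow from (18) and (20). ∎

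#### 6.1.4 Proof for Theorem 3.3

**Step 1.** Put $\lambda=cK$. There is a random variable $E\ge1$ with mean $O(\sqrt L)$ such that the following hold for all $t\le T$ and all $k\ge2$.

1. $|\Phi_t-\lambda\log t|\le E$.
2. $N_k(t)\ge d_k^{-1}\log t-E$ and $N_1(t)\ge w\log t-E$.
3. If arm $k$ is pulled in TS round $t$, then $N_k(t)\le d_k^{-1}\log t+E$.

Property 1 follows from Doob's inequality, which also gives $\mathbb E\max_{n\le N_k(T)}|M_n|=O(\sqrt L)$. Property 2 then follows from (7) and (9) for $k\ge2$, and from Lemma 6.2 for arm 1. Property 3 follows from (6) when $t>\tau$, and from $N_k(t)\le N'_\tau+\Phi_t$ and property 1 when $t\le\tau$.

Let $m(t)=\min_jN_j(t)$. Considering the last pull of arm $k$ up to $t$ gives
$$N_k(t)\le\max\{m(t)+1,\ d_k^{-1}\log t+E\}.\tag{21}$$
By (21) and property 2, it suffices to show that $|m(T)-wL|\le CE$.

**Step 2: upper bound.** Let $j$ attain the minimum that defines $w$, and consider the $j$ suboptimal arms with the largest divergences. They satisfy $1/d_k\le w$, and $\lambda\le jw$.

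Let $s$ be the last $t\le T$ with $m(t)\le w\log t+E$. By (21), each of these arms has at most $w\log s+E+1$ pulls at time $s$. By property 3, none is pulled in a TS round in $(s,T]$. Hence
$$j\,m(T)\le j(w\log s+E+1)+\lambda\log(T/s)+2E\le j(wL+4E).$$

**Step 3: lower bound.** Now let $s$ be the last $t\le T$ with $m(t)\ge w\log t-E$. If $s=T$, we are done.

Otherwise, property 2 shows that at all times in $(s,T]$ the least-pulled arms belong to $\mathcal B=\{k\ge2:1/d_k<w\}$. Let $i=|\mathcal B|$. Since $1/d_{(i)}<w$, the definition of $w$ gives $\lambda\ge iw$. Every forced round in $(s+1,T]$ goes to $\mathcal B$, so
$$\sum_{k\in\mathcal B}N_k(T)\ge i(w\log s-E)+\lambda\log(T/s)-2E-1\ge i(wL-4E).$$
Some $k\in\mathcal B$ therefore has $N_k(T)\ge wL-4E$. By (21), either $m(T)\ge wL-5E$ or $(w-1/d_k)L\le5E$. In the second case $wL\le CE$, and the bound is trivial. ∎

#### 6.1.5 Proof for Theorem 3.4

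**Step 1.** Write $N=N_k(T)$, $M=M_N$, $\bar n=\max(c,1/d)L$ and $Q=\Gamma_T-G_T$. Let $N^f=N-N'_T$, and define
$$V=\begin{cases}\beta M/d,&cd<1,\\(\beta M+Q)/d,&cd=1,\\N^f-\mathbb EN^f,&cd>1.\end{cases}$$
Then
$$\mathbb E|N-\bar n-V|=O(\log L),\qquad\|V\|_2=O(\sqrt L).\tag{22}$$
For $cd\le1$, the first bound follows from (7) and (9), noting that (8) gives $\mathbb EQ=O(\log L)$ when $cd<1$. For $cd>1$, it follows from $\mathbb EN'_T=O(1)$. The second bound follows from Wald's second identity and Doob's inequality.

In particular, $N/\bar n\to1$ in mean. By Anscombe's theorem, $M/(\sigma\sqrt{\bar n})$ is asymptotically standard normal. Its second moment is $\mathbb EN/\bar n\to1$, so $M^2/L$ is uniformly integrable. By (22), so is $MV/L$.

**Step 2.** Since $\mathbb EM=0$, the bias equals $\mathbb E[M/N-M/\bar n]$. By Lemma 6.2 and Chernoff's inequality, the event
$$\mathcal C=\{N\ge aL,\ |M/N|\le L^{-1/4}\}$$
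fails with probability at most $Ce^{-a\sqrt L}$. Doob's inequality for the reverse martingale $M_n/n$ gives $\|M/N\|_2\le2\sigma$. By Cauchy–Schwarz, the complement of $\mathcal C$ contributes $o(1/L)$ to the bias.

On $\mathcal C$, write
$$\frac MN-\frac M{\bar n}=-\frac MN\cdot\frac{N-\bar n}{\bar n}.$$
Replacing $N-\bar n$ by $V$ changes the mean by $O(L^{-5/4}\log L)$. The ratio $\bar n/N$ is bounded on $\mathcal C$ and tends to one in probability. Uniform integrability gives
$$\mathbb E\hat\mu_k-\mu_k=-\mathbb E[MV]/\bar n^2+o(1/L).\tag{23}$$

**Step 3.** If $cd<1$, then $\mathbb E[MV]=\beta\sigma^2\bar n/d+o(L)$.

If $cd>1$, then $\mathbb E[M_T^fV]=0$ and $\|M-M^f_T\|_2=O(1)$. Hence $\mathbb E[MV]=O(\sqrt L)$.

If $cd=1$, then (11) and (12) give
$$\mathbb E[MQ]/L\to c\beta\sigma^2\,\mathbb E\Big[\mathsf B_1(1)\Big(\max_{[0,1]}\mathsf B_1-\mathsf B_1(1)\Big)\Big]=-c\beta\sigma^2/2.$$
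The last equality holds because $\max\mathsf B_1$ and $\max\mathsf B_1-\mathsf B_1(1)$ have the same second moment. Thus $\mathbb E[MV]=\beta\sigma^2\bar n/(2d)+o(L)$.

Substituting these three values in (23) completes the proof. ∎

#### 6.1.6 Proofs of the lemmas

We first record two facts about posteriors.

**Lemma 6.4** *Fix $y\in\Theta$. Let the mean of $n$ observations be $\bar x=\psi'(\hat\theta)$, with $\hat\theta$ in a compact subset of $(-\infty,y)$. Uniformly in $\hat\theta$ and $|u|\le1$, the posterior probability of $\{\theta>y+u/n\}$ is*
$$(1+o(1))\frac{f(y)\sqrt{\psi''(\hat\theta)}}{f(\hat\theta)(\psi'(y)-\bar x)\sqrt{2\pi n}}\,e^{-u(\psi'(y)-\bar x)-n\mathrm{KL}(\hat\theta,y)}.$$

**Proof.** The probability is a ratio of integrals of $e^{nl(\theta)}f(\theta)$, where $l(\theta)=\theta\bar x-\psi(\theta)$ is strictly concave with its maximum at $\hat\theta$. Since $f$ is integrable, restricting the numerator to a neighborhood of $y$ and the denominator to a neighborhood of $\hat\theta$ causes exponentially small relative errors.

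Substitute $\theta=y+s/n$ in the numerator and $\theta=\hat\theta+s/\sqrt n$ in the denominator. After removing the factors $e^{nl(y)}$ and $e^{nl(\hat\theta)}$, the integrands are dominated by $Ce^{-as}$ and $Ce^{-as^2}$. They converge locally uniformly to $f(y)e^{-s(\psi'(y)-\bar x)}$ and $f(\hat\theta)e^{-\psi''(\hat\theta)s^2/2}$. Finally, $l(\hat\theta)-l(y)=\mathrm{KL}(\hat\theta,y)$. ∎

**Lemma 6.5** *There are constants $C,a$ such that, for all small $\epsilon>0$ and all $m\ge1$,*
$$\mathbb E\,\frac{\Pi_{1,m}(\theta\le\theta_1-\epsilon)}{\Pi_{1,m}(\theta>\theta_1-\epsilon)}\le\frac C\epsilon e^{-am\epsilon^2}.$$
*The same bound holds for the posterior odds of $\{\theta\ge\theta_1+\epsilon\}$.*

**Proof.** Let $y_i=\theta_1-\epsilon+i\epsilon/4$ for $0\le i\le4$. Let $\ell_\theta$ be the likelihood of $m$ observations with mean $\bar x$. Write $J_-$, $J_+$ and $J_0$ for the integrals of $\ell_\theta f(\theta)$ over $\theta\le y_0$, $\theta>y_0$ and $[y_3,y_4]$. Let $q$ and $q'$ be the prior masses of $[y_3,y_4]$ and $[y_1,y_2]$. Both are at least $a\epsilon$.

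Dividing by $\ell_{y_0}$ shows that the odds $J_-/J_+$ decrease in $\bar x$. Since $\bar x$ is stochastically increasing in $\theta$, their mean under $\theta_1=y_4$ is at most their mean under any $\theta\in[y_3,y_4]$. Averaging over this interval gives
$$\mathbb E[J_-/J_+]\le q^{-1}\int J_-J_0/J_+,$$
where the integral is over the sample space.

On $\{\bar x>\psi'(y_1)\}$, use $J_0\le J_+$. By Chernoff's inequality, the integral of $J_-$ over this set is at most $e^{-m\mathrm{KL}(y_1,y_0)}$.

On the complement, $\ell_\theta$ decreases for $\theta\ge y_1$, so
$$\frac{J_0}{J_+}\le\frac{q\,\ell_{y_3}}{q'\ell_{y_2}}\le\frac q{q'}e^{-m\mathrm{KL}(y_2,y_3)}.$$
Also $\int J_-\le1$. Both divergences are at least $a\epsilon^2$, which proves the bound. The other tail is symmetric. ∎

**Proof of Lemma 6.1.** By Lemma 6.4, we can choose $y<\theta_1$ close to $\theta_1$, a small $\delta>0$, and $d'>(1/d+\epsilon)^{-1}$ such that $\Pi_{k,n}(\theta>y)\le Ce^{-nd'}$ whenever $|\bar X_{k,n}-\mu_k|\le\delta$. Each pull counted in the lemma, with $n=N_k(t-1)$, belongs to one of three classes.

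1. It has $|\bar X_{k,n}-\mu_k|>\delta$. There is at most one pull for each $n$, so Chernoff's inequality bounds the expected number.

2. It has $\vartheta_k(t)\le y$, so all draws are at most $y$. Let $O_m$ be the odds of $\{\theta\le y\}$ under $\Pi_{1,m}$. In a TS round, independence of the draws gives
$$\mathbb P\big(\max_j\vartheta_j(t)\le y\mid\mathcal F_{t-1}\big)\le O_{N_1(t-1)}\,\mathbb P(\text{arm 1 is pulled}\mid\mathcal F_{t-1}).$$
Summing over $t$ bounds the expected number by $\sum_m\mathbb EO_m$. This is finite by Lemma 6.5.

3. It has $|\bar X_{k,n}-\mu_k|\le\delta$ and $\vartheta_k(t)>y$. Since $t<e^{n/(1/d+\epsilon)}$, the expected number is at most $C\sum_ne^{n/(1/d+\epsilon)-nd'}<\infty$. ∎

**Proof of Lemma 6.2.** Fix small constants $a_1,\delta>0$. We show that the following statements hold together outside an event of probability $O(T^{-a})$.

1. At most $T^{1/8}$ rounds up to $2T$ are forced or pull a suboptimal arm.
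2. $\Pi_{1,m}(|\theta-\theta_1|\ge T^{-1/4})\le e^{-T^{1/4}}$ for all $m\ge T/4$.
3. $|\bar X_{j,n}-\mu_j|\le\delta$ for all $j\ge2$ and $n\ge a_1L$.
4. $N_j(T)\ge a_1L$ for all $j\ge2$.

Statement 1 follows from Lemma 6.1 and Markov's inequality. Statement 2 follows from Lemma 6.5, Markov's inequality and a union bound. Statement 3 follows from Chernoff's inequality.

For statement 4, fix $\theta_1<z<z'$ in $\Theta$. Let $R_n(\theta)$ be the likelihood ratio of $\theta$ against $\theta_j$ for $n$ rewards of arm $j$. The martingale $\int R_nf$ has mean one, so it stays below $T^{1/4}$ except with probability at most $T^{-1/4}$. For $\theta\in[z,z']$ and $n\le a_1L$,
$$\log R_n(\theta)\ge-C\sum_{i\le a_1L}(1+|X_{j,i}|).$$
If $a_1$ is small, the right side is at least $-L/4$ except with probability $O(T^{-a})$. Outside these exceptional events, $\Pi_{j,n}(\theta>z)\ge aT^{-1/2}$ for all $n\le a_1L$.

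Call a TS round *open* if every draw other than $\vartheta_j$ is at most $z$. By statements 1 and 2, at least $T/4$ rounds in $(T/2,T]$ are open, except with probability $O(T^{-a})$.

Consider the open rounds in which $N_j(t-1)\le a_1L$ and the posterior mass of arm $j$ above $z$ is at least $aT^{-1/2}$. Each yields a pull of arm $j$ with conditional probability at least $aT^{-1/2}$. Their expected number is therefore $O(L\sqrt T)$. Markov's inequality now proves statement 4.

Suppose statements 1–4 hold, and let $t\in(T,2T]$ be a TS round. Put $\epsilon=T^{-1/4}$ and write $\Pi_j$ for the current posteriors. Then
$$\Pi_k(\theta>\theta_1+\epsilon)\prod_{j\ne k}\Pi_j(\theta\le\theta_1+\epsilon)\le p_t\le\Pi_k(\theta>\theta_1-\epsilon)+\Pi_1(\theta\le\theta_1-\epsilon).$$
Here $a_1L\le n\le T^{1/8}$, so $n\to\infty$ and $n\epsilon\to0$. The product tends to one by statement 2 and Lemma 6.4. The last term is at most $e^{-T^{1/4}}$, which is negligible compared with $e^{-Cn}$.

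Apply Lemma 6.4 with $y=\theta_1$, and note that $n\,\mathrm{KL}(\hat\theta,\theta_1)=S_n+Z_n$. This gives the formula in (5), with $r_t$ equal to $1+o(1)$ times a continuous function of $\bar X_{k,n}$ that equals one at $\mu_k$. For small $\delta$ and large $T$, we have $r_t\in[1/2,2]$ and $p_t\le1/2$.

Let $\tau$ be the larger of a large constant and twice the largest power of two at which one of the statements fails. Summing over powers of two gives $\mathbb P(\tau>t)\le Ct^{-a}$. The strong law gives $r_t\to1$. ∎

**Proof of Lemma 6.3.** Since $\frac d{dt}\log I_t=e^{-\Lambda_t}/I_t$ for almost every $t$, the first assertion follows from Tonelli's theorem once we show that $t\,\mathbb E[e^{-\Lambda_t}/I_t]=\mathbb Eg(\Lambda_t)$.

Fix $t$ and extend the path from $[0,t]$ by $\Lambda_{t+u}=\Lambda_t+\Lambda_u$. For $r\in[0,t]$, the shifted path $(\Lambda_{r+u}-\Lambda_r)_{0\le u\le t}$ has the same law and the same endpoint as the original. Its integral is $e^{\Lambda_r}h(r)$, where $h(r)=\int_r^{r+t}e^{-\Lambda_u}du$.

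We have $h'(r)=e^{-\Lambda_r}(e^{-\Lambda_t}-1)$ almost everywhere, and $h(t)=e^{-\Lambda_t}h(0)$. Hence
$$\int_0^t\frac{e^{-\Lambda_t}}{e^{\Lambda_r}h(r)}\,dr=\frac{e^{-\Lambda_t}}{e^{-\Lambda_t}-1}\log\frac{h(t)}{h(0)}=g(\Lambda_t).$$
If $\Lambda_t=0$, then $h$ is constant and the integral equals $1=g(0)$. Taking expectations proves the identity.

Finally, $|\log(I_s/s)|\le\sup_{u\le s}|\Lambda_u|$, and the mean of the right side tends to zero as $s\downarrow0$. ∎
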